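# Query Lower Bounds for Maximum Coverage with Groups under an Unweighted Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** In the *maximum coverage problem with groups* (MCG), we choose one set from each of several implicitly given groups so that the union is as large as possible. The groups are accessed through a $(1/\rho)$-approximate oracle. The greedy algorithm of Chekuri and Kumar has ratio $1/(\rho+1)$ and calls the oracle only with 0/1 weights on the elements. In their work on capacitated latency, Martin and Salavatipour obtain the ratio $1-e^{-1/\rho}$ from an oracle that accepts general weights. We ask whether these weights are necessary, and show that they are.

There is an absolute constant $c>0$ such that, for every fixed $\rho\ge1$, any randomized algorithm needs exponentially many 0/1 queries to reach the ratio $1-e^{-1/\rho}-c/\rho^2$. The order $1/\rho^2$ of this loss is optimal. The bound includes exact oracles, and it holds when all groups but one are identical. It follows that polynomially many value queries cannot achieve $1-1/e$ for welfare maximization with binary XOS valuations, although demand queries can. As $\rho\to\infty$, we rule out the explicit ratio $1/(\rho+e-2-o(1))$, whereas weights give $1/(\rho+1/2+o(1))$. For the fractional problem with 0/1 queries, we show that the threshold is exactly $1-e^{-1/\rho}$.

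**Keywords** approximation · group coverage · query complexity · value queries · XOS valuations

## 1 Introduction

Algorithms that route a fleet of vehicles are often built from a subroutine for one vehicle. The subroutine receives a set of unserved clients and finds a feasible route that serves many of them. The task of coordinating these calls across the fleet is captured by the *maximum coverage problem with groups* (MCG).

An instance has a ground set $\mathcal I$ of $n$ elements and a list of groups $G_i$, each a family of subsets of $\mathcal I$. Different groups may contain copies of the same set. We choose at most one set from each group and maximize the size of the union.

The groups may be exponentially large, so they are given by an oracle. Fix $\rho\ge1$, and write $\alpha=1/\rho$ and $w=e^{-\alpha}$ throughout. An *unweighted $(1/\rho)$-approximate oracle* receives an index $i$ and a set $T\subseteq\mathcal I$. It returns some $S\in G_i$ with
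$$|S\cap T|\ \ge\ \alpha\max_{S'\in G_i}|S'\cap T|.$$
We call such an answer *legal*. A *weighted* oracle instead receives any $\theta:\mathcal I\to\mathbb R_{\ge0}$ and gives the same guarantee for $\theta(S)=\sum_{y\in S}\theta(y)$.

Martin and Salavatipour [13] define the problem with the unweighted oracle, and then pass to the weighted one to obtain a $(1-e^{-1/\rho})$-approximation. For their routing oracles this step costs almost nothing, because a weighted client can be replaced by several copies at the same location. A black box on a fixed ground set allows no such duplication. We study the question this leaves: *can the ratio $1-e^{-1/\rho}$ be reached with the unweighted oracle alone?*

Algorithms may be randomized and adaptive, and may query arbitrary sets $T$. In our lower bounds only the number of queries is limited. The output must consist of sets that the oracle has returned for the corresponding groups. This is forced on any algorithm that is always feasible, since all answers remain legal if every other set is deleted from the instance.

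### 1.1 Related Work

Chekuri and Kumar [4] introduced the MCG and proved the ratio $1/(\rho+1)$ for greedy with an unweighted oracle. Goundan and Schulz [9] extend this analysis to submodular objectives. For $\rho=1$, Buchbinder *et al.* [2] show that greedy achieves $0.5096$ when it processes the groups in random order. Their upper bound of $19/33$ concerns that one algorithm. If all groups are identical, greedy already achieves $1-e^{-1/\rho}$ without weights [11]. With a weighted oracle this ratio is available for arbitrary groups, up to an arbitrarily small loss, by LP rounding [13] or by continuous greedy [3].

The functions $T\mapsto\max_{S\in G_i}|S\cap T|$ are exactly the *binary XOS valuations* [1], and the MCG is the problem of maximizing their social welfare. Demand queries give a $(1-1/e)$-approximation for all XOS valuations [8]. The NP-hardness of maximum coverage [7] and the communication lower bound for XOS valuations [6] both stop at $1-1/e$. Much stronger value-query lower bounds are known for general XOS valuations [6, 14] and for binary subadditive valuations [1]. These cannot carry over to the MCG, where greedy has a constant ratio. We know of no published result that excludes a ratio below $1-e^{-1/\rho}$ for the MCG.

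We use two ideas from this literature. One is to hide a random solution behind a fixed valuation [6, 14]. The other is the equal-revenue distribution, which underlies the ratio $1-1/e$ for simultaneous first-price auctions [15, 5].

### 1.2 Our Results

We say that a ratio $r$ is *ruled out* for $\rho$ if there is a constant $\kappa>0$ such that the following holds for infinitely many $n$. For every algorithm making at most $e^{\kappa n}$ queries, there is an instance with $n$ elements and optimum $n$, and an unweighted $(1/\rho)$-approximate oracle for it, on which the algorithm's expected value is less than $rn$. In all our instances the number of groups is independent of $n$.

**Theorem 1** *There is an absolute constant $c>0$ such that, for every $\rho\ge1$, the ratio $1-e^{-1/\rho}-c/\rho^2$ is ruled out for the MCG. This holds even when all groups but one are identical.*

The constant $c$ is small, and we do not compute it. The dependence on $\rho$ is optimal, since the greedy ratio is within $1/(2\rho^2)$ of $1-e^{-1/\rho}$. One exceptional group is also the fewest possible, by [11]. The case $\rho=1$ separates value queries from demand queries.

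**Corollary 1** *Approximating the optimal welfare of binary XOS bidders within $1-1/e-c$ requires a number of value queries exponential in the number of items. This holds for a constant number of bidders with only two distinct valuations.*

For large $\rho$, a different construction gives an explicit gap.

**Theorem 2** *For every $\delta\in(0,1/2)$ and all sufficiently large $\rho$, the ratio $1/(\rho+e-2-\delta)$ is ruled out for the MCG.*

In terms of approximation factors, weights improve the greedy $\rho+1$ to $\rho+0.5+o(1)$. Without weights the factor exceeds $\rho+0.718$ for large $\rho$.

We also settle the configuration LP used in [13], which we call *fractional MCG*:
$$\max\ \sum_{y\in\mathcal I}\min\Big(1,\sum_i\sum_{S\in G_i:\,y\in S}\omega_{i,S}\Big)\quad\text{s.t.}\quad\sum_{S\in G_i}\omega_{i,S}\le1\ \ \forall i,\qquad\omega\ge0.\tag{LP}$$
A weighted oracle approximates (LP) with ratio arbitrarily close to $1/\rho$ [13].

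**Theorem 3** *For fixed $\rho\ge1$ and $\delta>0$, fractional MCG has a deterministic polynomial-time $(1-e^{-1/\rho}-\delta)$-approximation with an unweighted $(1/\rho)$-approximate oracle. Every ratio above $1-e^{-1/\rho}$ is ruled out for it.*

Thus the ratio $1-e^{-1/\rho}$ survives the loss of weights if solutions may be fractional. It also survives the requirement of integrality if weights are available. Theorem 1 shows that it does not survive both.

Theorem 1 and the lower bound of Theorem 3 come from one framework. It builds hard instances from a family of dual solutions, one for each choice open to the exceptional group. Write $x^+=\max(x,0)$.

**Definition 1** A *price system* for $\alpha$ consists of:

- positive rationals $\mu_1,\dots,\mu_d$ with sum 1, and numbers $\epsilon\in[0,1)$ and $\beta>0$;
- for each $u\in(0,1]$, a tuple $\theta^u=(\theta^u_1,\dots,\theta^u_d)$ of positive decreasing functions on $(0,1]$.

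Let $v=(1,0,\dots,0)$. We require that every finite convex combination $\theta$ of the tuples satisfy
$$\tau\sum_j\mu_j(1-\epsilon v_j)\,\operatorname{length}\{x:\theta_j(x)\ge\tau\}\ \le\ \beta\qquad\text{for all }\tau>0.\tag{1}$$
The *value* of the system is $\sup_u\big(A(u)+B(u)\big)+\alpha\beta$, where
$$A(u)=\sum_j\mu_j\int_0^1(1-\theta^u_j(x))^+\,dx,\qquad B(u)=\mu_1\int_{(1-\alpha\epsilon)u}^{u}\theta^u_1(x)\,dx.$$

**Theorem 4** *If a price system for $\alpha=1/\rho$ has value $V$, then every ratio above $V$ is ruled out for the MCG, even when all groups but one are identical. If $\theta^u$ does not depend on $u$, the same holds for fractional MCG.*

We prove Theorem 4 in Section 2 and Theorem 3 in Section 3. Section 4 constructs the price system for Theorem 1. Section 5 proves Theorem 2 and can be read independently.

We use Hoeffding's inequality [12] in the following form. Consider a sum of at most $n$ variables in $\{0,1\}$, either independent or sampled without replacement. It deviates from its mean by $\xi n$ in a given direction with probability at most $e^{-2\xi^2n}$.

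## 2 Proof of Theorem 4

We first build a *decoy* instance whose optimum is small. We then add a random perfect solution, which the oracle almost never has to reveal.

Fix an integer $k\ge2$. Take $n\ge(d+1)k^2$ such that every $n_j=\mu_jn$ is an integer. The elements are the pairs $(j,l)$ with $1\le l\le n_j$, and we call $j$ the *type* and $l$ the *index*. A tuple $\theta$ gives the element $(j,l)$ the price $\theta_j(l/n_j)$. Let $\mathcal U=\{l/n_1:1\le l\le n_1\}$.

There is one exceptional group, numbered $0$, and there are $k$ ordinary groups. Define *shares* by
$$p_0(j,l)=\epsilon v_j,\qquad p_i(j,l)=(1-\epsilon v_j)/k\quad(1\le i\le k).$$
The shares of each element sum to 1. Let
$$H_0=\{S:\theta^u(S)\le nB(u)\text{ for some }u\in\mathcal U\},$$
$$H_i=\{S:\theta^u(S)\le\alpha\beta n/k\text{ for all }u\in\mathcal U\}\quad(1\le i\le k).$$
The decoy group $F_i$ consists of the sets obtained by adding at most $3n/k^2$ elements to a member of $H_i$.

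**Lemma 1** *The decoy instance has optimum at most $(V+6/k)n+d$. If $\theta^u$ does not depend on $u$, this also bounds its fractional optimum.*

*Proof* Take $S_i\in H_i$ for each $i$, and let $u$ witness that $S_0\in H_0$. For all $L,\theta\ge0$ we have $\min(1,L)\le(1-\theta)^++\theta L$. Summing over the elements gives
$$\Big|\bigcup_iS_i\Big|\le\sum_y(1-\theta^u(y))^++\sum_i\theta^u(S_i)\le\big(nA(u)+d\big)+nB(u)+\alpha\beta n.$$
The term $d$ is the error of $d$ Riemann sums of monotone functions with values in $[0,1]$. The added elements contribute at most $(k+1)\cdot3n/k^2\le6n/k$. If there is only one price tuple, the same calculation applies to fractional choices of sets. □

Nevertheless, each decoy group can supply an $\alpha$-fraction of its share of every query.

**Lemma 2** *For every $i$ and every $T\subseteq\mathcal I$, some $S\in F_i$ has $|S\cap T|\ge\min\big(|T|,\ \alpha p_i(T)+n/k^2\big)$.*

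*Proof* It suffices to find a subset of $T$ in $H_i$ of size at least $\alpha p_i(T)-n/k^2-d$. We can then add $\lfloor3n/k^2\rfloor$ further elements of $T$, or all that remain.

Let $i=0$, and suppose $T$ has $m$ elements of type 1. If $m=0$, take the empty set. Otherwise let $u=m/n_1$, and take the $L=\lfloor\alpha\epsilon m\rfloor$ type-1 elements of $T$ with the largest indices. The $r$-th largest index is at least $m-r+1$, so the total price is at most
$$\sum_{l=m-L+1}^m\theta^u_1(l/n_1)\le n_1\int_{(1-\alpha\epsilon)u}^u\theta^u_1(x)\,dx=nB(u).$$
This set lies in $H_0$ and has size at least $\alpha p_0(T)-1$.

Now let $i\ge1$ and $L=\alpha(p_i(T)-n/k^2)$. We may assume $L>0$. Fix a convex combination $\theta$ of the tuples $\theta^u$, $u\in\mathcal U$, and put $\tau=\alpha\beta n/(kL)$. Since $\theta_j$ is decreasing, at most $n_j\cdot\operatorname{length}\{x:\theta_j(x)\ge\tau\}$ elements of type $j$ have price at least $\tau$. By (1), all elements of price at least $\tau$ together have share at most
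$$\frac{\beta n}{k\tau}=p_i(T)-\frac n{k^2}.$$
The cheaper elements of $T$ therefore have share at least $n/k^2$, so there are at least $n/k\ge L$ of them. Hence the polytope $\{f\in[0,1]^T:\sum_yf_y=L\}$ has a point with $\sum_y\theta(y)f_y\le\tau L=\alpha\beta n/k$.

By the minimax theorem, a single point $f$ satisfies this bound for all $\theta^u$, $u\in\mathcal U$. Extend $f$ by zero outside $T$. Within each type, select $(j,l)$ whenever the integer part of $\sum_{l'\le l}f_{(j,l')}$ increases. This selects at least $L-d$ elements, all in $T$. Each initial segment of a type contains no more selected elements than its $f$-mass. Prices are positive and decreasing in the index, so summation by parts shows that no total price increases. The selected set is thus in $H_i$. □

*Proof (of Theorem 4)* Form a partition $O_0,\dots,O_k$ of $\mathcal I$ by placing each $y$ independently in $O_i$ with probability $p_i(y)$. Let
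$$G_0=F_0\cup\{O_0\},\qquad G_i=F_i\cup\{O_1,\dots,O_k\}\quad(1\le i\le k).$$
The ordinary groups are identical, and the optimum is $n$.

For each pair $(i,T)$, fix a *default answer* $S\in F_i$ maximizing $|S\cap T|$. The oracle returns the default answer if it is legal, and an exact maximizer over $G_i$ otherwise. By Lemma 2, the default answer is legal whenever $|O_j\cap T|\le p_j(T)+n/k^2$ for all $j$. For a fixed $T$, this fails with probability at most $(k+1)e^{-2n/k^4}$.

Fix the random bits of an algorithm making at most $e^{n/k^4}$ queries, and run it against the default answers. Its queries in this run do not depend on the partition. With probability $1-o(1)$ all the answers are legal, and then the actual run is the same. In that event the output is a solution of the decoy instance. By Lemma 1, the expected value is at most $(V+6/k+o(1))n$. Choosing $k$ large proves both claims. □

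The proof also shows that the algorithm cannot distinguish the instance from its decoy. So even estimating the optimum is hard.

## 3 A Tight Bound for Fractional MCG

*Proof (of Theorem 3)* For the lower bound, take $d=1$, $\epsilon=0$, $\beta=w$ and the equal-revenue prices $\theta^u_1(x)=w/x$. Condition (1) holds, $B(u)=0$ and $A(u)=1-w-\alpha w$. The value is $1-w$, and Theorem 4 applies.

For the algorithm, write the dual of (LP) as
$$\min\ \sum_y(1-\theta(y))+\sum_i\beta_i\quad\text{s.t.}\quad\theta(S)\le\beta_i\ \ \forall i,\ S\in G_i,\qquad\theta\in[0,1]^{\mathcal I},\ \beta\ge0.$$
Given $\theta\in[0,1]^{\mathcal I}$ and $\beta\ge0$, query each group with each nonempty level set $T_\tau=\{y:\theta(y)\ge\tau\}$. There are at most $n$ such sets.

Suppose that no returned set violates its constraint. Then $\beta_i\ge\alpha\tau|O\cap T_\tau|$ for every $\tau\in(0,1]$ and every subset $O$ of a member of $G_i$. As in the analysis of first-price auctions [15], average over $\tau\in[w,1]$ with the probability density $1/(\alpha\tau)$. This gives $\beta_i\ge\sum_{y\in O}(\theta(y)-w)$, that is,
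$$\beta_i+\sum_{y\in O}(1-\theta(y))\ge(1-w)|O|.\tag{2}$$
Take an optimal solution of (LP), of value $OPT_{LP}$. Replace its sets by distributions over their subsets so that every load exceeding 1 drops to exactly 1. Summing (2) with the resulting coefficients shows that the dual objective at $(\theta,\beta)$ is at least $(1-w)OPT_{LP}$.

Consequently, for $\nu<(1-w)OPT_{LP}$, we can separate every point from the dual polytope with objective bounded by $\nu$. The ellipsoid method [10] then finds, in polynomial time, polynomially many constraints that make this polytope empty. By duality, (LP) restricted to the corresponding sets has value greater than $\nu$.

Run this procedure for all multiples $\nu$ of $\delta$ in $[0,n]$, abandoning a run if separation fails. Then solve (LP) over all returned sets. The value is at least $(1-w)OPT_{LP}-\delta$. This suffices, since $OPT_{LP}$ is either $0$ or at least $1$. □

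## 4 Rotating Prices and Proof of Theorem 1

We now perturb the prices $w/x$ to obtain a value strictly below $1-w$. Write $x=e^{-\alpha t}$ and $u=e^{-\alpha s}$, and think of $t$ and $s$ as times.

The exceptional group chooses a time $s$. We would like type 1 to be cheap at time $s$, which lowers $B(u)$, and expensive afterwards, which lowers $A(u)$. The obstacle is that (1) must hold for all mixtures over $s$. We meet it with perturbation vectors whose mixtures never become shorter as $t$ grows. Such a vector cannot change sides by passing through the origin, but it can rotate, and three types leave enough room for this.

### 4.1 The Perturbation

Let $d=3$ and $\mu=(\frac1{10},\frac9{20},\frac9{20})$. Equip $\mathbb R^3$ with the inner product $\langle f,g\rangle=\sum_j\mu_jf_jg_j$ and its norm. The vectors
$$f=\Big(3,-\tfrac13,-\tfrac13\Big),\qquad g=\Big(0,\tfrac{\sqrt{10}}3,-\tfrac{\sqrt{10}}3\Big)$$
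are orthonormal and orthogonal to $\mathbf 1=(1,1,1)$. With $v=(1,0,0)$ we have $\langle v,f\rangle=3/10$ and $\langle v,g\rangle=0$. Put
$$a=-\tfrac3{10}f+\tfrac3{20}g,\qquad b=\tfrac3{20}f+\tfrac3{10}g.$$
Then
$$\langle a,b\rangle=0,\qquad\|a\|^2=\|b\|^2=\tfrac9{80},\qquad\langle v,a\rangle=-\tfrac9{100},\qquad\langle v,b\rangle=\tfrac9{200}.\tag{3}$$

Let $\eta\in(0,1)$ be small. Choose a smooth nondecreasing function $r$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\eta^2,\infty)$. For $s\ge0$ and $t\in\mathbb R$, define
$$\psi(t)=\tfrac\pi2(1-e^{-t/\eta}),\qquad Y(t)=r(t)\big(a\cos\psi(t)+b\sin\psi(t)\big),\qquad\zeta^s(t)=Y(t-s+\eta^2).$$
Thus $\zeta^s$ grows from $0$ to nearly $a$ just before time $s$. It then turns towards $b$ with decreasing angular speed.

**Lemma 3** *If $\zeta$ is a finite convex combination of the paths $\zeta^s$, then $\langle\zeta(t),\zeta'(t)\rangle\ge0$ for all $t$.*

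*Proof* We show that each $\langle\zeta^s(t),\zeta^{s'}(t)\rangle$ is nondecreasing in $t$, so that $\|\zeta(t)\|^2$ is too. For $\Delta\ge0$,
$$\langle Y(t),Y(t+\Delta)\rangle=\tfrac9{80}\,r(t)\,r(t+\Delta)\cos\big(\psi(t+\Delta)-\psi(t)\big).$$
This vanishes for $t\le0$. For $t\ge0$, the angle $\psi(t+\Delta)-\psi(t)$ lies in $[0,\pi/2)$ and is nonincreasing in $t$. All factors are therefore nonnegative and nondecreasing. □

An early rotation gains more than a late one. We even this out with a drift common to all $s$. Fix a smooth nondecreasing function $\chi$ with $\chi(t)=t$ on $[0,1]$ that is constant on $(-\infty,-1]$ and on $[2,\infty)$. Let
$$D(t)=-\chi(t)b,\qquad z^s=\zeta^s+D,$$
$$\Gamma(s)=\int_0^1\langle v,z^s(t)\rangle\,dt-\langle v,z^s(s)\rangle-\tfrac12\|\zeta^s(1)\|^2-\tfrac1{20}.$$
We will see that the decrease in value is proportional to $\Gamma(s)$.

**Lemma 4** *For sufficiently small $\eta$, we have $\Gamma(s)\ge1/200$ for all $s\ge0$.*

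*Proof* Since $\psi(\eta^2)=O(\eta)$, we have $\zeta^s(s)=a+O(\eta)$. Also $\int_0^\infty\|Y(t)-b\|\,dt=O(\eta)$, so $\int_0^1\zeta^s(t)\,dt=(1-s)^+b+O(\eta)$, uniformly in $s$. Finally, $\|\zeta^s(1)\|^2\le9/80$. By (3),
$$\Gamma(s)\ge\tfrac9{200}\Big((1-s)^+-\tfrac12+\chi(s)\Big)+\tfrac9{100}-\tfrac9{160}-\tfrac1{20}-O(\eta).$$
As $(1-s)^++\chi(s)\ge1$, the right side is at least $\frac1{160}-O(\eta)$. □

### 4.2 The Prices

Fix $\eta$ as in Lemma 4. Define a scalar correction
$$h^s=\langle v,z^s\rangle+\frac d{dt}\Big(\langle\zeta^s,D\rangle+\tfrac12\|D\|^2\Big).$$
For a small $\epsilon>0$ and $u=e^{-\alpha s}$, let
$$Z^s_j(t)=1+\alpha\epsilon\,z^s_j(t)+\alpha\epsilon^2h^s(t),\qquad\theta^u_j(e^{-\alpha t})=w\,e^{\alpha t}Z^s_j(t).$$

These expressions are affine in $\zeta^s$. A convex combination $\theta$ of the tuples therefore has the same form, and we write $\zeta,z,h,Z$ for the corresponding combinations. The functions $z,z',z'',h,h'$ are bounded on $\mathbb R$ by an absolute constant. From now on, the constants in $O(\cdot)$ are independent of $\alpha\in(0,1]$, of $\epsilon$, of all times, and of the combination.

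For small $\epsilon$ we have $Z_j>0$. Put $\varphi_j(t)=t+\alpha^{-1}\ln Z_j(t)$, so that $\theta_j(e^{-\alpha t})=we^{\alpha\varphi_j(t)}$. Then
$$\varphi_j(t)=t+\epsilon z_j(t)+O(\epsilon^2),\qquad\varphi_j'(t)=1+O(\epsilon).$$
So $\varphi_j$ is an increasing bijection of $\mathbb R$, and $\theta_j$ is positive and decreasing. The solution $t_j$ of $\varphi_j(t_j)=t_0$ satisfies
$$t_j=t_0-\epsilon z_j(t_0)+O(\epsilon^2).\tag{4}$$

**Lemma 5** *Condition (1) holds with $\beta=w(1-\epsilon/10)+C\alpha\epsilon^3$, for an absolute constant $C$.*

*Proof* Write $\tau=we^{\alpha t_0}$ with $t_0\in\mathbb R$. The set $\{x:\theta_j(x)\ge\tau\}$ has length at most $e^{-\alpha t_j}$, and $\tau e^{-\alpha t_j}=wZ_j(t_j)$. By (4),
$$Z_j(t_j)=1+\alpha\epsilon z_j+\alpha\epsilon^2(h-z_jz_j')+O(\alpha\epsilon^3),$$
where the right side is evaluated at $t_0$. Since $\langle\mathbf 1,z\rangle=0$, the left side of (1) is at most
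$$w\sum_j\mu_j(1-\epsilon v_j)Z_j(t_j)=w\Big(1-\frac\epsilon{10}+\alpha\epsilon^2\big(h-\langle z,z'\rangle-\langle v,z\rangle\big)\Big)+O(\alpha\epsilon^3).$$
The definition of $h$ gives $h-\langle z,z'\rangle-\langle v,z\rangle=-\langle\zeta,\zeta'\rangle$. This is at most $0$ by Lemma 3. □

**Lemma 6** *For every $u=e^{-\alpha s}\in(0,1]$,*
$$A(u)+B(u)+\alpha\beta=1-w-w\alpha^2\epsilon^2\,\Gamma(s)+O(\alpha^2\epsilon^3).$$

*Proof* We omit the superscripts $s$ and $u$. The substitution $x=e^{-\alpha t}$ turns $\theta_j(x)\,|dx|$ into $\alpha wZ_j(t)\,dt$.

Take $t_0=1$ in (4) and write $t_j=1+\Delta_j$, so that $\Delta_j=-\epsilon z_j(1)+O(\epsilon^2)$. The price is at most 1 exactly when $t\le t_j$. Therefore
$$\begin{aligned}
\int_0^1\min(1,\theta_j)\,dx&=e^{-\alpha t_j}+\alpha w\int_0^{t_j}Z_j\,dt\\
&=w\Big(1-\alpha\Delta_j+\tfrac12\alpha^2\Delta_j^2\Big)+\alpha w\int_0^1Z_j\,dt+\alpha w\Delta_j\big(1+\alpha\epsilon z_j(1)\big)+O(\alpha^2\epsilon^3)\\
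&=w+\alpha w\int_0^1Z_j\,dt-\tfrac12w\alpha^2\epsilon^2z_j(1)^2+O(\alpha^2\epsilon^3).
\end{aligned}$$
Because $D(0)=0$, the definition of $h$ gives
$$\int_0^1h\,dt-\tfrac12\|z(1)\|^2=\int_0^1\langle v,z\rangle\,dt-\tfrac12\|\zeta(1)\|^2.$$
Averaging over the types and using $\langle\mathbf 1,z\rangle=0$, we get
$$A(u)=1-w-\alpha w-w\alpha^2\epsilon^2\Big(\int_0^1\langle v,z\rangle\,dt-\tfrac12\|\zeta(1)\|^2\Big)+O(\alpha^2\epsilon^3).\tag{5}$$

The integral defining $B(u)$ corresponds to $t\in[s,s+\epsilon']$, where
$$\epsilon'=-\alpha^{-1}\ln(1-\alpha\epsilon)=\epsilon+\tfrac12\alpha\epsilon^2+O(\alpha^2\epsilon^3).$$
On this interval $Z_1(t)=1+\alpha\epsilon z_1(s)+O(\alpha\epsilon^2)$. Since $\mu_1=1/10$ and $\mu_1z_1=\langle v,z\rangle$,
$$B(u)=\frac{\alpha w\epsilon}{10}+w\alpha^2\epsilon^2\Big(\frac1{20}+\langle v,z(s)\rangle\Big)+O(\alpha^2\epsilon^3).\tag{6}$$
Adding (5), (6) and $\alpha\beta=\alpha w(1-\epsilon/10)+C\alpha^2\epsilon^3$ proves the lemma. □

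*Proof (of Theorem 1)* We have $w\ge1/e$, so $w\,\Gamma(s)\ge1/600$ by Lemma 4. Choose the absolute constant $\epsilon$ so small that the error term in Lemma 6 is at most $\alpha^2\epsilon^2/1200$. The price system then has value at most $1-w-\alpha^2\epsilon^2/1200$. Theorem 4 gives the claim with $c=\epsilon^2/2400$. □

*Proof (of Corollary 1)* Take the instances of Theorem 1 with $\rho=1$. Give bidder $i$ the valuation $T\mapsto\max_{S\in G_i}|S\cap T|$. The optimal welfare is $n$, and one oracle call answers a value query. Given an allocation, one further call per bundle returns sets whose union is at least as large as its welfare, because the bundles are disjoint. A welfare algorithm thus yields an MCG algorithm with the same ratio. □

## 5 Large $\rho$ and Proof of Theorem 2

When $\alpha$ is small, each group can cover about an $\alpha$-fraction of its share. The second-order loss is decided by *whose* shares it covers, since covering the share of a later group harms that group. The oracle below reads from a query which groups appear to have acted already, and directs its answer towards the others. An algorithm can mislead it, but must pay for doing so.

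### 5.1 The Instance and the Oracle

Choose a rational $\gamma\in(0,1/10)$ and an integer $k\ge2$ with
$$(1-5\gamma)(e-2-2/k)\ge e-2-\delta/2.$$
Assume $\alpha\le\gamma^2/(4k)$. Put $K=k-1$ and $\xi=\delta\alpha^2/(4k^2)$. Let $n$ be large and suitably divisible.

There are $k$ groups. For each ordered pair $i\ne j$, the ground set contains a block $P_{ij}$ of size $\gamma n/(kK)$. Each element of $P_{ij}$ gives share $\gamma$ to $i$ and share $1-\gamma$ to $j$. The remaining $(1-\gamma)n$ elements form a reserve $R$, and each gives share $1/k$ to every group. Writing $p_i$ for the shares of group $i$, we have $p_i(\mathcal I)=n/k$.

Form a partition $O_1,\dots,O_k$ by placing each element $y$ independently in $O_i$ with probability $p_i(y)$. Let $G_i$ consist of $O_i$ and all sets of size at most $2\alpha n/k$. The optimum is $n$.

The *deficit* of a query $(i,T)$ is
$$d(i,T)=\min\big(p_i(\mathcal I\setminus T),\ 2\alpha n/k\big).$$
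The default answer is a subset of $T$ of size
$$\min\Big(|T|,\ \big\lceil\alpha\big(n/k-d(i,T)\big)+\xi n\big\rceil\Big).\tag{7}$$
The second term of (7) lies between $\alpha\cdot2\alpha n/k$ and $2\alpha n/k$, and it is at least $\alpha p_i(T)+\xi n$. So the default answer belongs to $G_i$, and it is legal whenever $|O_i\cap T|\le p_i(T)+\xi n$. If it is not legal, the oracle returns an exact maximizer.

Call the query *poor* if $d(i,T)=2\alpha n/k$, and *rich* otherwise. For a poor query, the default answer is any fixed subset of $T$ of size (7). For a rich query, put
$$U=\frac{(1-4\gamma)\alpha n}{kK},\qquad X_j=\frac{|P_{ji}\setminus T|}U\quad(j\ne i).$$
Let $\lambda$ solve $\sum_{j\ne i}(\lambda-X_j)^+=K$. The default answer has three parts:

1. For each $j\ne i$, a *deposit* consisting of the first $\lceil U(\lambda-X_j)^+\rceil$ elements of $T\cap P_{ij}$, in a fixed order.
2. For each $j\ne i$, a *probe*, which is a uniformly random subset of $T\cap P_{ji}$ of size $\lceil3\alpha|T\cap P_{ji}|\rceil$.
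3. Enough elements of $T\cap R$ to reach the size (7).

This is well defined. A rich query omits fewer than $2\alpha n/(\gamma k)\le|P_{ij}|/2$ elements of $P_{ij}$, and a deposit has size at most $\alpha n/k+1\le|P_{ij}|/2$. The first two parts have total size at most $(1-\gamma)\alpha n/k+2k$, which is less than $(1-2\alpha)\alpha n/k$. Finally, $|T\cap R|\ge(1-\gamma-2\alpha)n$.

The probes are drawn once for each pair $(i,T)$, independently of one another and of the partition. Once these choices are made, the oracle is a fixed function.

### 5.2 Analysis

Fix the random bits of an algorithm making at most $e^{\xi^2n/2}$ queries, and run it against the default answers. We may assume that it never repeats a query and that it outputs a set for every group. By Hoeffding's inequality and a union bound over queries and pairs of queries, the following hold with probability $1-o(1)$:

- All default answers in the run are legal, so this is the actual run.
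- For each rich query $(i,T)$ and each deposit $D\subseteq P_{ji}$ in an earlier answer, the new probe in $P_{ji}$ contains at least $3\alpha|D\cap T|-\xi n$ elements of $D$.

For the second event, note that $D$ and $T$ are determined before that probe is revealed. We assume both events from now on.

Let $S_i$ be the set output for group $i$, obtained from the query $(i,T_i)$. Call $i$ rich if this query is rich, and let $r$ be the number of rich groups. For rich $i$, write $X_{ij}$ and $\lambda_i$ for the quantities computed from its query. If $i$ and $j$ are rich and the query of $j$ came first, put
$$\sigma_{ij}=\big((\lambda_j-X_{ji})^+-X_{ij}\big)^+.$$
Then $T_i$ contains at least $U\sigma_{ij}$ elements of the deposit of $S_j$ in $P_{ji}$. Let $\sigma$ be the sum of all $\sigma_{ij}$, and let
$$Q=\sum_{i\text{ rich}}\sum_{j\ne i}X_{ij}+3\sigma+2K(k-r).$$

**Lemma 7** *The output covers at most $\alpha n-(1-\gamma)\alpha UQ+k^2\xi n+k$ elements.*

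*Proof* By (7), $|S_i|\le\alpha n/k-\alpha d(i,T_i)+\xi n+1$. For rich $i$, we have $d(i,T_i)\ge(1-\gamma)U\sum_jX_{ij}$. For poor $i$, we have $d(i,T_i)\ge2KU$.

Add the sets in the order of their queries. For each rich $i$ and each earlier rich $j$, at least $3\alpha U\sigma_{ij}-\xi n$ elements of $S_i\cap P_{ji}$ are already covered. These blocks are disjoint for different $j$. Subtracting the overlaps from $\sum_i|S_i|$ gives the bound. □

**Lemma 8** $Q\ge K\big(k(e-2)-2\big)$.

*Proof* If $r=0$ then $Q=2Kk$, so assume $r\ge1$. For rich $i$, put $\bar X_{ij}=\min(X_{ij},\lambda_i)$. The definition of $\lambda_i$ gives
$$\sum_{j\ne i}\bar X_{ij}=K(\lambda_i-1).\tag{8}$$
If $i$ and $j$ are rich and $j$ came first, then
$$\bar X_{ij}+\bar X_{ji}+\sigma_{ij}\ge\min(\lambda_i,\lambda_j).\tag{9}$$
This is immediate when $X_{ij}\ge\lambda_i$. Otherwise $\bar X_{ij}+\sigma_{ij}\ge(\lambda_j-X_{ji})^+=\lambda_j-\bar X_{ji}$.

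Renumber the rich groups so that $\lambda_1\le\dots\le\lambda_r$, and put $\Lambda_l=\lambda_1+\dots+\lambda_l$. Sum (8) over the first $l$ groups and apply (9) to the pairs among them. This yields
$$K(\Lambda_l-l)+\sigma\ \ge\sum_{i<j\le l}\lambda_i\ =\ \sum_{j=1}^{l-1}\Lambda_j.$$
Let $q=1+1/K$. The sequence satisfying these relations with equality starts at $1-\sigma/K$ and follows the recurrence $x\mapsto qx+1$. By induction,
$$\Lambda_l\ge K(q^l-1)-q^{l-1}\sigma/K.$$
Since $q^{r-1}\le q^K<3$, equation (8) now gives
$$Q/K\ \ge\ \Lambda_r-r+3\sigma/K+2(k-r)\ \ge\ K(q^r-1)+2k-3r.$$
Increasing $r$ by one changes the last expression by $q^r-3$, which is negative for $r\le K$. Its minimum is therefore at $r=k$. As $q^k\ge e$, that minimum is at least $(k-1)(e-1)-k\ge k(e-2)-2$. □

*Proof (of Theorem 2)* By Lemmas 7 and 8, the expected fraction of elements covered is at most
$$\alpha-(1-5\gamma)(e-2-2/k)\alpha^2+\tfrac14\delta\alpha^2+o(1)\ \le\ \alpha-\big(e-2-\tfrac34\delta\big)\alpha^2+o(1).$$
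For large $n$, this is less than $\alpha-(e-2-\delta)\alpha^2$, which is at most $1/(\rho+e-2-\delta)$. Some choice of the partition and the probes does no better than this average. The argument applies to every $\rho\ge4k/\gamma^2$. □

## 6 Concluding Remarks

We have shown that, for every $\rho\ge1$, the weighted oracle in the $(1-e^{-1/\rho})$-approximation for the MCG cannot be replaced by an unweighted black box. The latency bounds of [13] are unaffected, since their routing oracles allow clients to be duplicated. Our results show that this ability gives real additional power.

The exact threshold for integral solutions remains open. For an exact oracle it lies between $0.5096$ [2] and $1-1/e-c$. For large $\rho$, the best approximation factor lies between $\rho+e-2-o(1)$ and $\rho+1$. It would also be interesting to know whether a bounded range of weights, such as $\{0,1,2\}$, is enough to recover $1-e^{-1/\rho}$. Neither of our constructions covers that case.

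## References

1. S. Barman and P. Verma. Approximating Nash social welfare under binary XOS and binary subadditive valuations. *WINE*, 2021. arXiv:2106.02656.
2. N. Buchbinder, M. Feldman, Y. Filmus, and M. Garg. Online submodular maximization: Beating 1/2 made simple. *Mathematical Programming*, 183, 2020. arXiv:1807.05529.
3. G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.
4. C. Chekuri and A. Kumar. Maximum coverage problem with group budget constraints and applications. *APPROX*, 2004.
5. G. Christodoulou, A. Kovács, A. Sgouritsa, and B. Tang. Tight bounds for the price of anarchy of simultaneous first-price auctions. *ACM Transactions on Economics and Computation*, 4(2), 2016.
6. S. Dobzinski, N. Nisan, and M. Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. *Mathematics of Operations Research*, 35(1), 2010.
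7. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), 1998.
8. U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 39(1), 2009.
9. P. R. Goundan and A. S. Schulz. Revisiting the greedy approach to submodular set function maximization. *Optimization Online*, 2007.
10. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
11. D. S. Hochbaum and A. Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Research Logistics*, 45(6), 1998.
12. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
13. C. S. Martin and M. R. Salavatipour. Minimizing latency of capacitated $k$-tours. *Algorithmica*, 80, 2018. Preliminary version in *ISAAC*, 2016.
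14. V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *ACM EC*, 2008.
15. V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. *ACM STOC*, 2013.
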